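# A SHORT PROOF OF THE CUTS FROM CONDITIONAL BOUNDS FOR GENERALIZED SET COVERING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pato & Paixão (1989) showed that, for the generalized set covering problem (GSCP), a cover, a complementary dual feasible solution and a suitable choice of tight rows yield a covering inequality which is violated by that cover and satisfied by all cheaper ones. Their proof passes through an enlarged linear program, its dual and a disjunction. We prove the theorem by changing the row multipliers once and checking the signs of the new reduced costs. We also reprove, by adding unit vectors to the given cover, that a cut with nonempty support is a facet of the integer hull of the covering constraints and the cut, taken without upper bounds.

**Key Words:** cutting planes, conditional bounds, reduced costs, facets, generalized set covering problem

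## 1. Introduction

This paper concerns the generalized set covering problem,

$$
\begin{array}{lllr}
\text{(GSCP)} & \min & cx & \\
& \text{s. to} & Ax\ge b & \qquad(1)\\
& & 0\le x\le h \text{ and integer}, & \qquad(2)
\end{array}
$$

where $A=(a_{ij})$ is a 0-1 matrix with row set $M$ and column set $N$, and $b$ and $h$ are positive integer vectors. A *cover* is a solution of (1)-(2). We put $N_i=\{j: a_{ij}=1\}$ and $x(J)=\sum_{j\in J}x_j$, and write $e_i$, $e_j$ for unit vectors.

Cuts from conditional bounds were introduced for the set covering problem (SCP) by Balas (1980) and tested by Balas & Ho (1980). They were carried over to multicovering by Hall & Hochbaum (1985) and to the GSCP by Pato & Paixão (1989). The main result of the last paper is the *strong inequality*, their Theorem 2. Its proof, the only one for the GSCP known to us, follows Balas's scheme. One adjoins conditional constraints, builds a dual solution for the enlarged program, deduces that a cheaper cover violates some adjoined constraint, and converts this disjunction into a cut by means of the covering rows and the upper bounds.

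The closest precedent for our argument is older. Bellmore & Ratliff (1971) associate a basis with a nonredundant cover of the SCP and observe that a cheaper cover must use a column of negative reduced cost. Balas (1980) obtained their cuts as a special case of his larger family. We go in the opposite direction: for the right multipliers, their observation proves the whole strong inequality, even for the GSCP. The underlying bound is the standard Lagrangean one, also used in reduced-cost fixing [see Yamagishi, Fampa & Lee (2026)]. Our contribution is the choice of multipliers that makes the disjunction unnecessary.

Section 2 sets up the data and, for completeness, proves the weak inequality. Section 3 proves the strong inequality, without using the weak one, and then the facet property. Section 4 works through an example, and section 5 draws two consequences. The three theorems keep the numbers they have in Pato & Paixão (1989). No result from the literature is used in the proofs.

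A pair $[u\ v]$ is *dual feasible* if

$$u\ge0,\qquad v\ge0,\qquad r=c-uA+v\ge0. \tag{3}$$

Its value is $ub-vh$, and $r$ is its vector of reduced costs.

The idea can be seen on the instance used by Pato & Paixão. There $c=[2\ \ 2\ \ 1\ \ 1.5\ \ 2]$, $h=[1\ \ 2\ \ 4\ \ 4\ \ 4]$, and the rows are

$$x_2+x_3+x_5\ge4,\qquad x_1+x_4+x_5\ge2,\qquad x_2+x_4+x_5\ge6.$$

The cover $\tilde x=[0\ \ 2\ \ 2\ \ 4\ \ 0]$ costs 12, and

$$cx-12=(x_2+x_3+x_5-4)+2(x_2+x_4+x_5-6)+2x_1+(2-x_2)+0.5(4-x_4)-x_5 .$$

On a cover, only the last term can be negative. So every cover cheaper than $\tilde x$ satisfies $x_5\ge1$. We shall see that an identity of this kind proves the theorem in general.

## 2. Weak Inequality

Fix a cover $\tilde x$, of cost $\tilde z_u$, and a dual feasible solution $[\tilde u\ \tilde v]$, of value $\tilde z_\ell$ and with reduced costs $\tilde r$. Let

$$T=\{i:\tilde x(N_i)=b_i\},\qquad S^h=\{j:\tilde x_j=h_j\},\qquad \tilde S=\{j:\tilde r_j\tilde x_j>0\}.$$

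The two solutions are assumed to be complementary, in the sense that

$$\tilde u_i=0\quad(i\notin T),\qquad \tilde v_j=0\quad(j\notin S^h). \tag{4}$$

Choose $S=\{j(1),\dots,j(p)\}\subseteq\tilde S$, rows $i(1),\dots,i(p)$, and sets $Q_k\subseteq N_{i(k)}$ such that

$$\sum_{k:\,j\in Q_k}\tilde r_{j(k)}\le\tilde r_j\qquad(j\in N). \tag{5}$$

Expanding the definitions of $\tilde r$ and $\tilde z_\ell$ gives, for every $x$,

$$cx=\tilde z_\ell+\tilde u(Ax-b)+\tilde v(h-x)+\tilde rx. \tag{6}$$

Thus $cx\ge\tilde z_\ell+\tilde rx$ for every cover, with equality at $\tilde x$ by (4).

**Theorem 1.** With these data, let $p\ge1$, and let $z_u$ and the integers $\delta_1,\dots,\delta_p$ satisfy

$$\sum_k\tilde r_{j(k)}\delta_k\ge z_u-\tilde z_\ell. \tag{7}$$

Put $W=\bigcup_k(N_{i(k)}-Q_k)$ and $d=1+\min_k(b_{i(k)}-\delta_k)$. Then $x(W)\ge d$ for every cover of cost less than $z_u$.

**Proof.** If a cover has $x(W)\le d-1$, then $x(Q_k)\ge b_{i(k)}-x(W)\ge\delta_k$ for every $k$. By (6), (5) and (7),

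$$cx-\tilde z_\ell\ \ge\ \tilde rx\ \ge\ \sum_k\tilde r_{j(k)}\,x(Q_k)\ \ge\ z_u-\tilde z_\ell.\qquad◊$$

This is the original argument in contrapositive form. The next section takes a different route.

## 3. Strong Inequality

For the strong inequality, the rows and sets must also satisfy, for each $k$,

$$i(k)\in T,\qquad j(k)\in Q_k,\qquad \tilde x_j=0\quad\text{for } j\in N_{i(k)}-S^h-\{j(k)\}. \tag{8}$$

The conditions on $i(k)$ are condition (18) of Pato & Paixão. Their procedure QKAPA puts a column $j(k)\in S$ in $Q_k$ only. It puts a column $j\in N_{i(k)}-S$ in $Q_k$ whenever what remains of $\tilde r_j$ is at least $\tilde r_{j(k)}$, and then subtracts that amount. Its output therefore satisfies (5) and $j(k)\in Q_k$. We allow any sets with these two properties.

**Theorem 2.** Let $\tilde x$ be a cover and $[\tilde u\ \tilde v]$ a dual feasible solution satisfying (4). Let $S=\{j(1),\dots,j(p)\}\subseteq\tilde S$, the rows $i(k)$ and the sets $Q_k\subseteq N_{i(k)}$ satisfy (5) and (8), and let

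$$z_u\le\tilde z_u-\sum_{j\notin S}\tilde r_j\tilde x_j. \tag{9}$$

Then the inequality

$$x(\overline W)\ge1,\qquad\text{where}\quad \overline W=\bigcup_k\,(N_{i(k)}-Q_k-S^h), \tag{10}$$

is violated by $\tilde x$ and satisfied by every cover of cost less than $z_u$.

**Proof.** By (8), $\tilde x$ vanishes on $\overline W$, so it violates (10). Let $x$ be any cover violating (10). Being integer, it also vanishes on $\overline W$. We show that $cx\ge z_u$.

Raise the multiplier of row $i(k)$ by $\tilde r_{j(k)}$, for each $k$, and price the columns again:

$$w=\tilde u+\sum_k\tilde r_{j(k)}e_{i(k)},\qquad g=c-wA.$$

Thus $g_j=\tilde r_j-\tilde v_j-t_j$, where $t_j=\sum_{k:\,j\in N_{i(k)}}\tilde r_{j(k)}$. Since $w$ is nonnegative and vanishes outside $T$,

$$cx-c\tilde x\ =\ w(Ax-b)+g(x-\tilde x)\ \ge\ \sum_j g_j(x_j-\tilde x_j). \tag{11}$$

*Suppose $g_j<0$.* If $j\in S^h$, then $x_j\le h_j=\tilde x_j$. Otherwise $\tilde v_j=0$, so $t_j>\tilde r_j$. By (5), $j$ then lies in some $N_{i(k)}-Q_k$, hence in $\overline W$, and $x_j=0$. In both cases the $j$-th term of (11) is nonnegative.

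*Suppose $g_j>0$.* Then $j\notin S$, because $t_{j(k)}\ge\tilde r_{j(k)}$. As $x_j\ge0$ and $g_j\le\tilde r_j$, the $j$-th term is at least $-\tilde r_j\tilde x_j$.

Summing, $cx\ge\tilde z_u-\sum_{j\notin S}\tilde r_j\tilde x_j\ge z_u$. ◊

Pato & Paixão prove their theorem for $S=\tilde S$ and $\delta_k=\tilde x_{j(k)}$. In that case the sum in (9) is zero, and (9) just says $z_u\le\tilde z_u$. For a smaller $S$, the equality $\tilde z_u=\tilde z_\ell+\tilde r\tilde x$ shows that (9) is (7) with $\delta_k=\tilde x_{j(k)}$, which is the stopping test of their procedure CUT. Theorem 2 covers both cases. Their further assumptions, that $\tilde x$ is nonredundant and that $\tilde v$ is as small as $\tilde u$ permits, are not needed.

If $\overline W$ is empty, Theorem 2 says that no cover costs less than $z_u$, and there is no cut to add. Otherwise consider, as they do, the polyhedron without upper bounds

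$$P=\operatorname{conv}\{x\in\mathbb Z^N: x\ge0,\ Ax\ge b,\ x(\overline W)\ge1\}.$$

Their proof of the facet property constructs an $|N|\times|N|$ matrix of solutions and exhibits its inverse. We use the standard device of adding unit vectors to a known solution, and $\tilde x$ is already such a solution.

**Theorem 3.** Under the hypotheses of Theorem 2, if $\overline W\ne\emptyset$, then (10) defines a facet of $P$.

**Proof.** Adding unit vectors to $\tilde x$ preserves (1). Fix $q\in\overline W$. Since $\tilde x(\overline W)=0$, the $|N|$ points

$$\tilde x+e_j\quad(j\in\overline W),\qquad\qquad \tilde x+e_q+e_j\quad(j\notin\overline W)$$

lie in $P$ and satisfy (10) with equality. Their differences from $\tilde x$ span all the unit vectors, so the points are affinely independent. The point $\tilde x+2e_q$ of $P$ satisfies (10) strictly. Hence $P$ has dimension $|N|$ and the face has dimension $|N|-1$. ◊

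## 4. Example

Return to the instance of section 1, with $\tilde u=[0\ \ 0\ \ 1.5]$, $\tilde v=0$ and $z_u=12$. Then

$$\tilde r=[2\ \ 0.5\ \ 1\ \ 0\ \ 0.5],\qquad T=\{1,3\},\qquad S^h=\{2,4\},\qquad S=\tilde S=\{2,3\}.$$

Condition (8) assigns row 3 to column 2 and row 1 to column 3. The sets $Q_1=\{2,5\}$ and $Q_2=\{3\}$ satisfy (5) and give $\overline W=\{5\}$.

The proof of Theorem 2 raises the multipliers of rows 3 and 1 by 0.5 and 1, so that

$$w=[1\ \ 0\ \ 2],\qquad g=[2\ \ {-1}\ \ 0\ \ {-0.5}\ \ {-1}].$$

The equality in (11) is now the identity displayed in section 1. Of the three columns with negative price, columns 2 and 4 are at their upper bounds. Only column 5 can lower the cost, and the cut is $x_5\ge1$.

For Theorem 3, the five points are $[0\ \ 2\ \ 2\ \ 4\ \ 1]$ and its translates by $e_1,\dots,e_4$.

## 5. Remarks

The proof of Theorem 2 needs neither the enlarged program and its dual, nor the disjunction, nor Theorem 1. It has two further consequences.

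First, the sets $Q_k$ need not be computed. The proof uses only that $x$ vanishes on

$$W^*=\{j\notin S^h: t_j>\tilde r_j\},$$

and it shows that $W^*\subseteq\overline W$. So $x(W^*)\ge1$ is itself a valid cut, at least as strong as (10). In fact it is the cut that QKAPA returns. To see this, let $j\notin S^h$ have $t_j\le\tilde r_j$. If $j\in S$, then $\tilde x_j>0$ and so $j\notin\overline W$. If $j\notin S$, then QKAPA puts $j$ in $Q_k$ whenever $j\in N_{i(k)}$, and again $j\notin\overline W$.

Second, Pato & Paixão found the row condition in (8) hard to meet and suggested looking for a weaker hypothesis. Inequality (11) supplies one. Let $w\ge0$ be any vector vanishing outside $T$ for which $g=c-wA$ satisfies

$$g_j\le0\quad\text{if }\tilde x_j=h_j,\qquad\qquad g_j=0\quad\text{if }0<\tilde x_j<h_j.$$

If a cover vanishes on $W'=\{j:\tilde x_j=0,\ g_j<0\}$, then every term in (11) is nonnegative. Hence $x(W')\ge1$ holds for all covers cheaper than $\tilde x$, and it fails at $\tilde x$. When $S=\tilde S$, the vector $w$ in the proof of Theorem 2 is of this kind.

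The new hypothesis is strictly weaker. Minimize $2x_1+2x_2+x_3$ subject to $x_1+x_2+x_3\ge2$, with all $h_j=2$, and take $\tilde x=[1\ \ 1\ \ 0]$. Every dual feasible solution satisfying (4) has $\tilde v=0$ and $\tilde u\le1$. Thus $\tilde S=\{1,2\}$, and (8) fails for both columns. Yet $w=2$ gives the cut $x_3\ge1$. We have not tested how often such multipliers exist in practice.

## References

E. Balas (1980), "Cutting planes from conditional bounds: A new approach to set covering", *Mathematical Programming Study*, vol. 12, pp. 19-36.

E. Balas and A. Ho (1980), "Set covering algorithms using cutting planes, heuristics, and subgradient optimization: A computational study", *Mathematical Programming Study*, vol. 12, pp. 37-60.

M. Bellmore and H. D. Ratliff (1971), "Set covering and involutory bases", *Management Science*, vol. 18, pp. 194-206.

N. G. Hall and D. S. Hochbaum (1985), "The multicovering problem: The use of heuristics, cutting planes and subgradient optimization for a class of integer programs", Working Paper WPS 85-73, The Ohio State University, Columbus.

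M. V. Pato and J. M. P. Paixão (1989), "Cutting planes from conditional bounds for generalized set covering problems", *Investigação Operacional*, vol. 9, no. 1, pp. 13-21.

P. M. F. Yamagishi, M. Fampa and J. Lee (2026), "The dual-path fixing strategy and its application to the set-covering problem", arXiv:2601.20977.
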